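\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.2in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{\textbf{Null Models and Modularity Thresholds in Multi-Layer Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-layer modularity scores one partition of the nodes against all the layers of a network at once. Suppose that each of the $M$ layers of a large network has modularity at least $1-\delta$, possibly through a different partition in each layer. We ask how small $\delta$ must be to force some common partition to have a positive score, and we show that the answer depends on the null model. For the shared degree null model of Paul and Chen the threshold is exactly $1/M$ when $M\ge3$, and it has order $1/M$ at every fixed resolution $\gamma\geq 1$. For their independent degree null model, whose score is the average of the layer-wise modularities, the threshold is $M^{-6/5+o(1)}$ at every fixed resolution $\gamma>1$. At $\gamma=1$ it lies between constant multiples of $M^{-6/5}$ and $M^{-43/42}$, so the two null models are separated by a power of $M$ there as well. The lower bound is proved with entropy inequalities. The upper bounds come from multi-layer stochastic blockmodels, built from a hierarchy of hubs when $\gamma>1$ and from maximal arcs in finite projective planes when $\gamma=1$.
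\end{abstract}

\section{Introduction}

A multi-layer network records several kinds of relations among one set of nodes, and a standard task is to find a single division of the nodes into communities using all of them. Many methods do this by maximizing an extension of the modularity of \citet{ng04}; see for example \citet{mucha10}. An extension has to specify how many edges would be expected inside a group if there were no communities. \citet{pc16} distinguish two ways of doing so. The independent degree (ID) null model gives a node a separate degree in every layer, and its score is the average of the layer-wise modularities. The shared degree (SD) null model uses only the total degree of a node and the size of each layer.

Layers can disagree with each other, and then strong structure in every layer need not survive in the multi-layer score. A small example shows this. The complete bipartite graph $K_{M,M}$ splits into $M$ perfect matchings. Each matching has modularity $1-1/M$, but their union has modularity zero \citep{bolla15}. If the matchings are the layers, no partition has a positive score under either null model. This paper asks whether anything worse can happen. How modular can every layer be while the multi-layer modularity finds nothing, and does the answer depend on the null model?

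We have not found this question in the literature. The closest work on multi-layer scores is \citet{ec26}, who show that for a fixed partition the modularity of the normalized aggregate graph exceeds the average of the layer-wise modularities by a variance of community volumes. For layers of equal size this is the difference between the SD and ID scores. \citet{taylor16} study detectability when the layers share a planted partition, whereas we assume no relation among the layers. Single graphs of modularity zero are studied by \citet{bolla15}, \citet{ms23} and \citet{lms23}. There is also a parallel with the problem of finding a large monochromatic component in an edge-colored complete or complete multipartite graph \citep{gy77,luo21,clt22}, with colors in the role of layers. Convexity arguments of the kind used for that problem settle our question for the SD null model. For the ID null model the same argument, together with the example above, only places the threshold between $M^{-2}$ and $M^{-1}$.

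Write the modularity required of each layer as $1-\delta$, and let $\gamma\ge 1$ be the resolution parameter. Our results are the following.
\begin{itemize}
\item Under the SD null model the example above is extremal. For $M\ge3$ the critical value of $\delta$ is $1/(\gamma M)$ whenever $\gamma M$ is an integer.
\item Under the ID null model the critical value is $M^{-6/5+o(1)}$ for every fixed $\gamma>1$. This is our main result.
\item The lower bound of order $M^{-6/5}$ also holds at $\gamma=1$, where we prove an upper bound of order $M^{-43/42}$. Hence $1/M$ is not the right order for the ordinary average of modularities either.
\end{itemize}

Section 2 defines the thresholds and reduces their study to blockmodels. Sections 3 and 4 treat the SD and ID null models respectively. Section 5 discusses the scope of the results, and the Appendix contains the proofs.

\section{Multi-layer modularities and their thresholds}

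\subsection{The two scores}

Let $G$ consist of $M$ simple undirected graphs on the same $N$ nodes. Layer $m$ has $L^{(m)}\ge 1$ edges and degrees $k_i^{(m)}$, and $L=\sum_m L^{(m)}$. Given a partition, let $e^{(m)}_{qq}$ be twice the number of edges of layer $m$ inside community $q$, and let $e^{(m)}_q$ be the total degree of that community in layer $m$. The two scores are
\begin{align}
Q_{ID}&=\frac1M\sum_m\sum_q\Bigg\{\frac{e_{qq}^{(m)}}{2L^{(m)}}-\gamma\bigg(\frac{e_q^{(m)}}{2L^{(m)}}\bigg)^2\Bigg\},\\
Q_{SD}&=\frac1M\sum_m\sum_q\Bigg\{\frac{e_{qq}^{(m)}}{2L^{(m)}}-\gamma\bigg(\frac{\sum_l e_q^{(l)}}{2L}\bigg)^2\Bigg\}.
\end{align}
At $\gamma=1$ they are the measures MNavrg and SDavrg of \citet{pc16}. Taking $\gamma>1$ \citep{rb06} is the usual response to the resolution limit \citep{fb07}, and Paul and Chen note that their measures need such a parameter. For $\gamma<1$ the partition with one community always has a positive score, so we assume $\gamma\ge1$ throughout. The \emph{modularity of a layer} means its ordinary Newman--Girvan modularity, maximized over partitions.

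Fix $M$. We call a sequence of networks \emph{diffuse} if
\[
h(G)=\max_{i,m}\frac{k_i^{(m)}}{2L^{(m)}}\to0 .
\]
This holds, for instance, when every layer satisfies the Chung--Lu condition $\max_i (k_i^{(m)})^2\le 2L^{(m)}$ and $L^{(m)}\to\infty$. Define $\delta_{ID}(M,\gamma)$ as the infimum of those $\delta$ for which some diffuse sequence has modularity at least $1-\delta-o(1)$ in every layer while $\max Q_{ID}\le o(1)$. Here the maximum is over all partitions, with any number of communities. Define $\delta_{SD}(M,\gamma)$ in the same way.

Thus for each $\delta$ below the threshold there is $c=c(M,\gamma,\delta)>0$ with the following property. Every network with $h(G)\le c$ whose layers all have modularity at least $1-\delta$ has a partition with score at least $c$. Above the threshold no such $c$ exists.

\subsection{Reduction to blockmodels}

A \emph{model} consists of a finite set $V$ of blocks, symmetric probability distributions $a_1,\ldots,a_M$ on $V\times V$, and a probability vector $(\beta_m)$ of layer sizes. The layer sizes matter only for the SD score. Let $\mu_m$ be the marginal of $a_m$. For functions $u,v$ on $V$ write
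\[
a_m(u,v)=\sum_{x,y}a_m(x,y)u(x)v(y),\qquad \mu_m(u)=\sum_x\mu_m(x)u(x),\qquad a=\frac1M\sum_m a_m .
\]
Sets and single blocks are identified with their indicator functions, and $\mu_m(S)$ is the \emph{volume} of $S$ in layer $m$. The two null models correspond to the quadratic forms
\[
B_{ID}(u)=\frac1M\sum_m\mu_m(u)^2,\qquad B_{SD}(u)=\Big(\sum_m\beta_m\mu_m(u)\Big)^2 .
\]
We say that the model is \emph{silent} for a null model with form $B$ if
\begin{equation}\label{silent}
a(u,u)\le\gamma B(u)\qquad\text{for all }u\ge0 .
\end{equation}
We say that it is \emph{$\delta$-modular} if for each $m$ there is a partition $\mathcal P_m$ of $V$ with
\[
\sum_{S\in\mathcal P_m}\{a_m(S,S)-\mu_m(S)^2\}\ge1-\delta .
\]

\begin{prop}
Fix $M$, $\gamma$ and one of the two null models, with score $Q$.
\begin{enumerate}
\item[(a)] If a diffuse sequence has modularity at least $1-\delta-o(1)$ in every layer and $\max Q\le o(1)$, then a silent $(\delta+\epsilon)$-modular model exists for every $\epsilon>0$.
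\item[(b)] If a model with $\beta_m=1/M$ is silent and $\delta$-modular, then such a diffuse sequence exists. It can be obtained by sampling from a multi-layer stochastic blockmodel with connection probabilities $a_m(x,y)$.
\end{enumerate}
\end{prop}

Although our proofs deal with models, part (a) makes the lower bounds valid for arbitrary diffuse networks, sparse or dense.

\section{The threshold under the shared degree null model}

\begin{thm}
For $M\ge3$ and $\gamma\ge1$,
\[
\frac1{\gamma M}\le\delta_{SD}(M,\gamma)\le\frac1{\lfloor\gamma M\rfloor}.
\]
In particular $\delta_{SD}(M,1)=1/M$.
\end{thm}

The proof, given in the Appendix, is short. The lower bound uses just one of the layers, and it does not require the layers to have similar degrees or sizes.

When all layers have the same normalized degree sequence the two scores coincide. The extremal model in Theorem 1 is of this kind, so $\delta_{ID}\le1/\lfloor\gamma M\rfloor$ as well. In the other direction, $B_{ID}(u)\le MB_{SD}(u)$ for $u\ge0$ and $\beta_m=1/M$, so the same proof gives $\delta_{ID}\ge1/(\gamma M^2)$. We show next that neither bound has the right order.

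\section{The threshold under the independent degree null model}

\subsection{A lower bound}

\begin{thm}
For every $M\geq 1$ and $\gamma\ge1$,
\[
\delta_{ID}(M,\gamma)\ge\frac1{26}\,\gamma^{-4/3}M^{-6/5}.
\]
\end{thm}

The proof measures the variation of degrees across layers by a mixed norm $W\geq 1$, which equals $1$ when degrees are shared. Large $W$ lets the null model expect many edges inside small sets, which helps to keep a model silent. However, the edges that create the variation must also lie in small communities of their own layers. The two effects contribute factors $W^{-8/3}$ and $W^{10/3}$ to the bound on $\delta$, and the second dominates.

\subsection{Networks attaining the exponent}

\begin{thm}
For every $\gamma>1$ and $\epsilon>0$, we have $\delta_{ID}(M,\gamma)\le M^{-6/5+\epsilon}$ for all sufficiently large $M$. Consequently
\[
\delta_{ID}(M,\gamma)=M^{-6/5+o(1)}\qquad\text{as }M\to\infty .
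\]
\end{thm}

Here is an informal account of the construction. Suppose each layer places a small fraction $e$ of its degree on one of $r$ equal groups of nodes, its hubs. Within these groups the ID null model expects about $e^2r$ times the average edge density, although every node has the same total degree. This allowance can hide layers whose communities have volume $1/(kM)$, as long as $k^2$ is somewhat smaller than $e^2r$. The edges at the hubs must be hidden too. We place them inside the groups of a second, coarser system of hubs with parameters about $(\sqrt e,\sqrt r)$. The edges of that system go inside the groups of a third, and so on. The losses at all levels balance when $e=r^{-3/10}$, and starting from $r=M$ gives $k=M^{1/5}$.

\subsection{The standard resolution}

At $\gamma=1$ the constant function gives equality in (\ref{silent}), so the multiplicative errors allowed in the previous construction cannot be absorbed. An exact algebraic construction still separates the two null models.

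\begin{thm}
There is an absolute constant $C$ such that $\delta_{ID}(M,1)\le CM^{-43/42}$ for all $M$.
\end{thm}

We use the Cayley graphs of the maximal arcs of \citet{den69}. Their second eigenvalue is far smaller than that of a random graph of the same density. For this reason graphs with these parameters also serve as extremal examples for positive discrepancy \citep{rst23,jty26}. In our setting the small eigenvalue means that very light hubs are enough to cancel it.

\section{Discussions, Limitations, and Conclusions}

The ID null model is the more flexible of the two, and our results quantify one cost of that flexibility. Differences in where the layers are active can raise the expected edge counts enough to conceal layers that the SD score is guaranteed to notice. For every fixed $\gamma>1$, the guarantee under the ID null model requires a value of $\delta$ that is smaller by a factor of $M^{1/5+o(1)}$.

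\subsection*{Resolution}

We measured the individual layers at resolution $1$. Measuring them at resolution $\gamma$ multiplies $\delta$ by a factor between $1$ and $\gamma$, so it changes none of the exponents. At $\gamma=1$ we have not determined the exponent for the ID null model. Theorems 2 and 4 confine it to the range from $43/42$ to $6/5$, and we have not tried to optimize the first number.

\subsection*{Limitations}

These are worst-case statements, in which the network grows first and the number of layers afterwards. The constructions need very large $M$, and they say nothing about the typical behavior of data with a few layers. The positive score $c$ guaranteed below the threshold comes from a compactness argument and may be very small. Finally, a positive score does not mean that the maximizing partition resembles the partition of any particular layer.

\section{Appendix}

\subsection{Proof of Proposition 1}

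\begin{proof}
(a) Fix an integer $K\ge1/\epsilon$. Assign the communities of an optimal partition of a layer to $K$ groups, independently and uniformly. No internal edge is lost, and the sum of squared volumes grows by at most $1/K$ in expectation. So each layer has a partition into $K$ groups, some possibly empty, with modularity at least $1-\delta-\epsilon-o(1)$. Together these partitions map the nodes to $V=\{1,\ldots,K\}^M$. Push forward the uniform distribution on the oriented edges of each layer, put $\beta_m=L^{(m)}/L$, and pass to a convergent subsequence. The limit is a $(\delta+\epsilon)$-modular model.

Given $u:V\to[0,1]$, form one community by including each node of block $x$ independently with probability $u(x)$, and make all other nodes singletons. Under either null model, the pairs $(i,i)$ contribute at most $h(G)$ in total to the null term. The expected score is therefore at least $a(u,u)-\gamma B(u)-\gamma h(G)$, where $a$ and $B$ belong to the pushed-forward network. Passing to the limit gives (\ref{silent}) for this $u$, and homogeneity gives it for all $u\ge0$.

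(b) Put $N/|V|$ nodes in each block. In layer $m$, join distinct nodes of blocks $x$ and $y$ independently with probability $a_m(x,y)$. For a set $S$ of nodes, let $u_S(x)$ be the fraction of block $x$ that lies in $S$. By Hoeffding's inequality and a union bound over the $2^N$ sets, the following hold with probability tending to one, uniformly in $S$ and $m$: $2L^{(m)}=(1+o(1))(N/|V|)^2$; the fraction of the edges of layer $m$ inside $S$ is $a_m(u_S,u_S)+o(1)$; and the volume of $S$ is $\mu_m(u_S)+o(1)$.

The sequence is then diffuse, and its layers have modularity at least $1-\delta-o(1)$. In any partition, the communities with at most $\epsilon N$ nodes contain at most $\epsilon N^2$ ordered pairs of nodes, so they contribute at most $\epsilon|V|^2+o(1)$ to the score. There are at most $1/\epsilon$ other communities, and each contributes at most $o(1)$ by (\ref{silent}). Since $\epsilon$ is arbitrary, $\max Q\le o(1)$.
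\end{proof}

\subsection{Proof of Theorem 1}

\begin{proof}
Take a $\delta$-modular model that is silent for the SD null model, and let $b=\sum_m\beta_m\mu_m$. For $S\in\mathcal P_1$ put $e_S=a_1(S,S)$, and let $c=\sum_Se_S$ and $t=\sum_S\mu_1(S)^2$. By (\ref{silent}), $e_S\le\gamma M\,b(S)^2$, so $\sum_S\sqrt{e_S}\le\sqrt{\gamma M}$. Since $e_S\le\mu_1(S)$, H\"older's inequality gives
\[
c\le\Big(\sum_S\sqrt{e_S}\Big)^{2/3}\Big(\sum_Se_S^2\Big)^{1/3}\le(\gamma Mt)^{1/3}.
\]
The function $c-c^3/(\gamma M)$ increases on $[0,1]$ because $\gamma M\ge3$. Hence $1-\delta\le c-t\le1-1/(\gamma M)$.

For the upper bound, let $k=\lfloor\gamma M\rfloor\ge M$ and take as layers the uniform distributions on $M$ disjoint perfect matchings of $K_{k,k}$. This model is $(1/k)$-modular. If $u\geq0$ has means $\bar u_0$ and $\bar u_1$ on the two sides, then
\[
a(u,u)\le\frac kM\,\bar u_0\bar u_1\le\gamma\Big(\frac{\bar u_0+\bar u_1}2\Big)^2=\gamma B_{SD}(u).
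\]
Both bounds now follow from Proposition 1.
\end{proof}

\subsection{Proof of Theorem 2}

Fix a $\delta$-modular model that is silent for the ID null model, and put $\Gamma=2\gamma$. On $\mathbb R^M$ we use the normalized inner product $\langle z,z'\rangle=M^{-1}\sum_mz_mz'_m$ and the norms $\|z\|_p=(M^{-1}\sum_m|z_m|^p)^{1/p}$. Write $\mu(u)=(\mu_m(u))_m$, so that $B_{ID}(u)=\|\mu(u)\|_2^2$, and let $\mathcal Z=\{z\ge0:\|z\|_2\le1\}$.

All random variables take finitely many values, $P$ denotes their mass functions, and $H$ and $I$ denote entropy and mutual information. For a random layer $T$ put $D(T)=\log M-H(T)$ and $D(T|X)=\log M-H(T|X)$. These quantities are nonnegative and increase under further conditioning. We repeatedly use the Gibbs variational formula, also in conditional form: for $f\geq0$,
\begin{equation}\label{gibbs}
\log\sum_xf(x)=\max_X\{\E\log f(X)+H(X)\}.
\end{equation}
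In particular $\log\|z\|_p=\max_T\{\E\log z_T-D(T)/p\}$ for $z\geq0$. This way of passing between norms and entropies is standard; see \citet{cc09}.

For a nonnegative array $\xi=(\xi_m(x))$ define
\[
W(\xi)=\max_{w\ge0,\ \|w\|_5\le1}\ \sum_x\|w\,\xi(x)\|_{10/7},
\]
where the product is coordinatewise. This functional is subadditive. Taking $w=1$, and using H\"older's inequality with $7/10=1/5+1/2$, we get
\begin{equation}\label{Wbounds}
\max\Big\{\sum_x\|\xi(x)\|_1,\ M^{-1/5}\sum_x\|\xi(x)\|_2\Big\}\le W(\xi)\le\sum_x\|\xi(x)\|_2 .
\end{equation}
Apply (\ref{gibbs}) to the sum and to the norm, and note that $\max_w\E\log w_T=D(T)/5$. This gives
\begin{equation}\label{Wvar}
\log W(\xi)=\max_{(X,T)}\Big\{\E\log\xi_T(X)+H(X)-\tfrac7{10}D(T|X)+\tfrac15D(T)\Big\}.
\end{equation}
Put $\omega=\log W(\mu)$. By (\ref{Wbounds}), $\omega\ge0$.

\begin{lem}
For each $v\ge0$ there is $z\in\mathcal Z$ such that $a(x,v)\le\Gamma\|\mu(v)\|_2\langle z,\mu(x)\rangle$ for all $x\in V$.
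\end{lem}

\begin{proof}
If $u,v\geq0$ and $\|\mu(u)\|_2=\|\mu(v)\|_2=1$, then $2a(u,v)\le a(u+v,u+v)\le4\gamma$. Also $a(u,v)=0$ if $\mu(u)=0$ or $\mu(v)=0$. So $a(u,v)\le\Gamma\|\mu(u)\|_2\|\mu(v)\|_2$ for all $u,v\ge0$. It follows that
\[
\max_u\ \min_{z\in\mathcal Z}\ \{a(u,v)-\Gamma\|\mu(v)\|_2\langle z,\mu(u)\rangle\}\le0,
\]
where $u$ ranges over probability vectors on $V$. The expression is affine in each of $u$ and $z$, so the minimax theorem gives the required $z$.
\end{proof}

\begin{lem}
Let $U$ be a random index, and let the functions $v_i\ge0$ satisfy $\E\, v_U(y)^{5/4}\le1$ for every $y\in V$. Then $\E\log\|\mu(v_U)\|_2\le\omega$.
\end{lem}

\begin{proof}
We may assume that the left side is finite. Using (\ref{gibbs}) twice, we find $(T,Y)$, jointly distributed with $U$, such that
\[
\E\log\|\mu(v_U)\|_2=\E\log\mu_T(Y)+\E\log v_U(Y)+H(Y|U,T)-\tfrac12D(T|U).
\]
Apply (\ref{gibbs}) to $f(i,y)=P(i)P(y)v_i(y)^{5/4}$, whose sum is at most $1$. This gives $\E\log v_U(Y)\le\frac45I(Y;U)$. Next, (\ref{Wvar}) gives
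\[
\E\log\mu_T(Y)\le\omega-H(Y)+\tfrac7{10}I(Y;T)+\tfrac12D(T).
\]
Therefore
\[
\E\log\|\mu(v_U)\|_2\le\omega+\tfrac45I(Y;U)+\tfrac7{10}I(Y;T)-I(Y;U,T)-\tfrac12I(U;T).
\]
To finish, add the three Shannon inequalities
\begin{gather*}
I(Y;U)\le I(Y;U,T),\qquad I(Y;T)\le I(Y;U,T),\\
I(Y;U)+I(Y;T)\le I(Y;U,T)+I(U;T)
\end{gather*}
with weights $3/10$, $1/5$ and $1/2$ respectively.
\end{proof}

The next lemma is the main step. It limits how much one end of a random edge can reveal about the other.

\begin{lem}
Let $(X,Y)$ be a random pair of blocks with $a(X,Y)>0$, and put $d=\E\log\{P(X,Y)/a(X,Y)\}$. Then
\[
I(X;Y)\le\tfrac43(d+\log\Gamma)+\tfrac83\omega+\tfrac15\log M .
\]
\end{lem}

\begin{proof}
Let $\Theta$ be the largest value taken by either of
\[
\E\log\langle z_X,\mu(Y)\rangle+H(Y),\qquad \E\log\langle z_Y,\mu(X)\rangle+H(X)
\]
as $(z_x)_{x\in V}$ ranges over families in $\mathcal Z$. It is finite and attained. We first bound $\Theta$ in terms of itself.

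By symmetry, suppose that $\Theta$ is attained by the first expression. Given $(X,Y)$, draw a layer $T$ with probabilities proportional to $z_{X,m}\,\mu_m(Y)$. Abbreviate $D(T)$, $D(T|X)$, $D(T|Y)$ and $D(T|X,Y)$ by $D_0$, $D_X$, $D_Y$ and $D_{XY}$. By the choice of $T$,
\[
\Theta=\E\log z_{X,T}+\E\log\mu_T(Y)+H(Y)-D_{XY}.
\]
We have $\E\log z_{X,T}\le D_X/2$ because $\|z_x\|_2\le1$. So (\ref{Wvar}) yields
\begin{equation}\label{theta1}
\Theta\le\omega+\tfrac12D_X+\tfrac7{10}D_Y-\tfrac15D_0-D_{XY}.
\end{equation}

Now put $v_m(y)=\{P(T=m|Y=y)/P(T=m)\}^{4/5}$, with value zero where this is undefined. These functions satisfy the condition of Lemma 2 with $U=T$. Applying (\ref{gibbs}) to the sum over $y$ in $a(X,v_T)$ gives
\begin{align}
\E\log a(X,v_T)&\ge\E\log a(X,Y)+\E\log v_T(Y)+H(Y|X,T)\nonumber\\
&=-d-H(X)+\tfrac45(D_Y-D_0)-(D_{XY}-D_X).\label{theta2}
\end{align}
Let $z'_m\in\mathcal Z$ be the vector that Lemma 1 provides for $v_m$, and let $z''_y=\E[z'_T|Y=y]\in\mathcal Z$. Applying (\ref{gibbs}) to the sum over layers that defines $z''_Y$ gives
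\[
\E\log\langle z'_T,\mu(X)\rangle\le\E\log\langle z''_Y,\mu(X)\rangle+D_{XY}-D_Y\le\Theta-H(X)+D_{XY}-D_Y .
\]
By Lemmas 1 and 2, it follows that
\[
\E\log a(X,v_T)\le\log\Gamma+\omega+\Theta-H(X)+D_{XY}-D_Y .
\]
Comparing this with (\ref{theta2}), we obtain
\[
\Delta:=D_X+\tfrac95D_Y-\tfrac45D_0-2D_{XY}\le d+\log\Gamma+\omega+\Theta .
\]
On the other hand, four times (\ref{theta1}) reads
\[
4\Theta\le4\omega+\Delta+(D_X+D_Y-2D_{XY})\le4\omega+\Delta .
\]
Hence
\begin{equation}\label{theta3}
3\Theta\le5\omega+d+\log\Gamma .
\end{equation}

Finally, Lemma 1 applied to single blocks gives vectors $\tilde z_x\in\mathcal Z$ with $a(x,y)\le\Gamma\|\mu(x)\|_2\langle\tilde z_x,\mu(y)\rangle$. By (\ref{gibbs}) and (\ref{Wbounds}), $\E\log\|\mu(X)\|_2+H(X)\le\omega+\frac15\log M$. Therefore
\[
I(X;Y)-d=\E\log a(X,Y)+H(X)+H(Y)\le\log\Gamma+\omega+\tfrac15\log M+\Theta ,
\]
and (\ref{theta3}) completes the proof.
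\end{proof}

\begin{proof}[Proof of Theorem 2]
By Proposition 1(a) it suffices to prove the bound for the $\delta$ of our model. We may assume $\delta\le1/(2\sqrt M)$, since otherwise there is nothing to prove. Let $a'_m$ be the restriction of $a_m$ to pairs in the same part of $\mathcal P_m$, and let $\mu'_m$ be its marginal. Then $\mu_m-\mu'_m$ has mass at most $\delta$, and $\sum_{S\in\mathcal P_m}\mu'_m(S)^2\le\delta$. By (\ref{Wbounds}), $W(\mu-\mu')\le\sqrt M\delta\le1/2$. Since $W(\mu)\geq1$, subadditivity gives
\[
\omega':=\log W(\mu')\ge\omega-\log2 .
\]

Let $(X,T)$ attain the maximum in (\ref{Wvar}) for $\mu'$, and then draw $Y$ from the distribution $a'_T(X,\cdot)/\mu'_T(X)$. Put
\[
d'=\E\log\frac{M\,P(T,X,Y)}{a'_T(X,Y)}=D(T|X)-H(X)-\E\log\mu'_T(X).
\]
With this notation, $\omega'=-d'+\frac3{10}D(T|X)+\frac15D(T)$. The log-sum inequality, applied to the marginals of $(X,Y)$ and of $(T,Y)$, gives
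\[
d\le d',\qquad D(T|Y)-H(Y)-\E\log\mu'_T(Y)\le d',
\]
where $d$ is as in Lemma 3.

Apply (\ref{gibbs}) to the function $\mu'_m(x)\mu'_m(y)/M$ on the triples $(m,x,y)$ for which $x$ and $y$ lie in the same part of $\mathcal P_m$. Its sum is at most $\delta$, so
\begin{align*}
\log\delta&\ge\E\log\mu'_T(X)+\E\log\mu'_T(Y)+H(T,X,Y)-\log M\\
&\ge D(T|X)+D(T|Y)-2d'-I(X;Y)-\log M\\
&\ge D(T|X)+D(T|Y)-\tfrac{10}3d'-\tfrac83\omega-\tfrac43\log\Gamma-\tfrac65\log M\\
&\ge\tfrac{10}3\omega'-\tfrac83\omega-\tfrac43\log\Gamma-\tfrac65\log M .
\end{align*}
The second line uses $H(T,X,Y)\ge H(X,Y)$, the third uses Lemma 3, and the last uses $D(T|Y)\ge D(T)\ge0$. Since $\omega'\ge\omega-\log2$ and $\omega\ge0$, we conclude that $\delta\ge2^{-14/3}\gamma^{-4/3}M^{-6/5}$. Finally, $2^{14/3}<26$.
\end{proof}

\subsection{Proof of Theorem 3}

\begin{proof}
Fix an integer $J\ge5$ with $2^{2-J}<\epsilon$. Then fix $\eta\in(0,1/2)$ so small that
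\begin{equation}\label{eta}
(1+2\eta)\gamma_0<\gamma,\qquad\text{where }\gamma_0=\frac{1+\eta}{(1-\eta)^2}+48J\eta .
\end{equation}
Implied constants may depend on $J$ and $\eta$. Let $\ell$ be a large multiple of $10\cdot2^J$, and put $n=2^\ell$. We first build \emph{pieces}, which are symmetric measures on pairs of blocks, and then assemble them into layers.

\medskip\noindent\emph{Step 1: labels.}
A block is a triple consisting of a side $s\in\{0,1\}$ and two words $\alpha_0,\alpha_1\in\{0,1\}^\ell$. Thus each side has $n^2$ blocks. For a word $\alpha$ let $\alpha^{[1]}=\alpha$, and let $\alpha^{[2]},\ldots,\alpha^{[J]}$ be its first $\ell/2$ bits, its next $\ell/4$ bits, and so on. Then $\alpha^{[i]}$ takes $n_i=n^{2^{1-i}}$ values. Put $n_0=1$ and
\[
e_0=\tfrac12,\qquad e_i=\eta^{2^{J-i}-1}\,n_i^{-3/10}\quad(1\le i\le J).
\]

There are $F=4J+1$ families of pieces. They are indexed by the triples $(s,\tau,i)$ with $s,\tau\in\{0,1\}$ and $1\le i\le J$, together with the triple $(0,0,0)$. Each family has a \emph{hub label} and a \emph{region label}, which are the following functions of a block.
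\begin{center}
\begin{tabular}{cccc}
\hline
level & hub label & region label & $(n'_i,e'_i)$\\
\hline
$i=0$ & constant & constant & $(n_0,e_0)$\\
$i=1$ & $\alpha_\tau$ & $\alpha_{1-\tau}^{[2]}$ & $(n_2,e_2)$\\
$1<i<J$ & $\alpha_\tau^{[i]}$ & $\alpha_\tau^{[i+1]}$ & $(n_{i+1},e_{i+1})$\\
$i=J$ & $\alpha_\tau^{[J]}$ & constant & $(n_0,e_0)$\\
\hline
\end{tabular}
\end{center}
The two labels use disjoint bits and take $n_i$ and $n'_i$ values. For large $n$,
\begin{equation}\label{ei}
e_i\asymp n_i^{-3/10},\quad e'_i\asymp(n'_i)^{-3/10}\quad(i\ge0),\qquad e_i\le\eta(e'_i)^2\quad(i\ge1).
\end{equation}
Define the integer $d_i$ by
\begin{equation}\label{di}
2^{d_i}=n^{1/5}\,n_i^{3/10}\,(n'_i)^{1/5}/n_J .
\end{equation}
Then $0\le d_i\le3\ell/5$, and $d_1\ge\ell/2$ because $J\ge5$. A \emph{cell} of the family $(s,\tau,i)$ is a set of blocks on side $s$ obtained by fixing $\alpha_\tau$ and the first $d_i$ bits of $\alpha_{1-\tau}$. There are $C_i=n2^{d_i}\le n^{8/5}$ cells, and both labels are constant on each cell.

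\medskip\noindent\emph{Step 2: pieces.}
The family $(s,\tau,i)$ has $n$ pieces. Piece $j$ is assigned a value $h_j$ of the hub label, with each value used $n/n_i$ times. For each $j$ and each block $y$ on side $1-s$, independently choose a uniform cell $\phi(j,y)$ among those with hub label $h_j$ and with the same region label as $y$. Piece $j$ is $2e_i$ times the symmetrized law of the following pair: a uniform block $y$ on side $1-s$, and a uniform block of $\phi(j,y)$.

With probability tending to one, all families have two properties.
\begin{enumerate}
\item[(i)] In each piece $j$, every cell with hub label $h_j$ is chosen by between $(1-\eta)n^2n_i/C_i$ and $(1+\eta)n^2n_i/C_i$ blocks.
\item[(ii)] Put $p_i=nn'_i/C_i$ and $\Lambda=3\eta^{-1}\log n$. For every set $A$ of cells and every set $Y$ of blocks on side $1-s$, all with one common region label,
\[
\#\{(j,y):y\in Y,\ \phi(j,y)\in A\}\le(1+\eta)p_i|A||Y|+\Lambda(|A|+|Y|).
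\]
\end{enumerate}
Property (i) follows from the Chernoff bound, since it concerns polynomially many binomial counts with means at least $n^{2/5}$. The count in (ii) is a sum of independent Bernoulli variables, and its mean is $p_i|A||Y|$. Its exponential moment with parameter $\eta$, together with $e^\eta-1\le\eta(1+\eta)$, bounds the failure probability by $n^{-3(|A|+|Y|)}$. There are at most $n^{2(|A|+|Y|)}$ pairs of sets of given positive sizes, so a union bound applies. Fix an outcome with both properties.

Each cell with hub label $h_j$, together with the blocks that chose it, forms a part that no edge of piece $j$ leaves. By (i), (\ref{ei}) and (\ref{di}), the squared volumes of these parts sum to
\begin{equation}\label{cost}
O(e_i^2n_i/C_i)=O\big(n^{-6/5}n_J\,n_i^{1/10}(n'_i)^{-1/5}\big)=O(n^{-6/5}n_J^2).
\end{equation}
The last step uses $n'_i=\sqrt{n_i}$ for $i<J$.

\medskip\noindent\emph{Step 3: the null term.}
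Fix $u\ge0$. For a piece $\pi$ with marginal $\nu$, call $\pi(u,u)$ its observed term and $\nu(u)^2$ its null term. Average these terms within each family and sum over the families. Denote the results by $\mathcal O(u)$ and $\mathcal N(u)$, or briefly $\mathcal O$ and $\mathcal N$.

For a label $f$, let $\|u\|_{s,f}$ be the root mean square, over the values of $f$, of the mean of $u$ on the blocks of side $s$ having that value. Let $\bar u_s$ be the mean of $u$ on side $s$. By (i), the family $(0,0,0)$ and the family $(s,\tau,i)$ give respectively
\begin{equation}\label{null}
(1-\eta)\,\frac{\bar u_0+\bar u_1}2\le\sqrt{\mathcal N},\qquad \|u\|_{s,\alpha_\tau^{[i]}}\le\frac{2\sqrt{\mathcal N}}{e_i}.
\end{equation}
In particular, if $f$ is the region label of a family of level $i$, then $\|u\|_{s,f}\le2\sqrt{\mathcal N}/e'_i$ for both values of $s$.

\medskip\noindent\emph{Step 4: the observed term.}
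Consider a family $(s,\tau,i)$ with region label $f$. Write $\bar u(\chi)$ for the mean of $u$ on a cell $\chi$. The contribution of the family to $\mathcal O$ is $2e_iS$, where
\[
S=n^{-3}\sum_{j,y}u(y)\,\bar u(\phi(j,y)).
\]
For a value $c$ of $f$, let $\bar u_{s,c}$ and $\bar u_{1-s,c}$ be the means of $u$ on the two sides of region $c$. Put $\theta_c=\max_\chi\bar u(\chi)/C_i$ and $\theta'_c=\max_yu(y)/n^2$, where the maxima are over the cells of this region and over its blocks on side $1-s$. Apply (ii) to the level sets $\{\chi:\bar u(\chi)>t\}$ and $\{y:u(y)>t'\}$ in the region. Integrate over $t$ and $t'$ from zero to the respective maxima, and sum over $c$. The result is
\[
S\le\frac{1+\eta}{n'_i}\sum_c\bar u_{s,c}\,\bar u_{1-s,c}+\frac{\Lambda2^{d_i}}{n'_i}\sum_c\big(\bar u_{s,c}\,\theta'_c+\bar u_{1-s,c}\,\theta_c\big).
\]
The numbers $\theta_c$ are integrals of $u$, under the uniform distribution on a side, over disjoint sets on each of which $\alpha_\tau$ is constant. The same is true of the numbers $\theta'_c$. Since $u\geq0$,
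\[
\sum_c\theta_c^2\le\frac1n\|u\|_{s,\alpha_\tau}^2,\qquad\sum_c(\theta'_c)^2\le\frac1n\|u\|_{1-s,\alpha_\tau}^2 .
\]
The Cauchy--Schwarz inequality and Step 3 now give
\[
2e_iS\le2e_i(1+\eta)\|u\|_{0,f}\|u\|_{1,f}+\frac{16\,\Lambda\,e_i\,2^{d_i}}{e'_i\sqrt{n'_i}\ e_1\sqrt n}\,\mathcal N .
\]
By (\ref{ei}) and (\ref{di}), the last coefficient is $O(\Lambda/n_J)=o(1)$. For $i\ge1$ the first term is at most $8(1+\eta)e_i\mathcal N/(e'_i)^2\le12\eta\mathcal N$. For $i=0$ it equals $(1+\eta)\bar u_0\bar u_1$, which is at most $(1+\eta)(1-\eta)^{-2}\mathcal N$ by (\ref{null}). Hence, uniformly in $u\ge0$,
\begin{equation}\label{ON}
\mathcal O(u)\le(\gamma_0+o(1))\,\mathcal N(u).
\end{equation}

\medskip\noindent\emph{Step 5: layers.}
Index the families by $\mathbb Z_F$, and let $V$ consist of $F$ disjoint copies of the set of blocks, also indexed by $\mathbb Z_F$. For $r\in\mathbb Z_F$ and $1\le j\le n$, layer $(r,j)$ uses piece $j$ of family $r+t$ on copy $t$, for every $t$. We divide it by its total mass $Z$, which is the same for all layers and equals $1+o(1)$. By (\ref{cost}) this model is $O(n^{-6/5}n_J^2)$-modular. If $u_t$ is the restriction of $u\geq0$ to copy $t$, then
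\[
a(u,u)=\frac1{FZ}\sum_t\mathcal O(u_t),\qquad B_{ID}(u)\ge\frac1{FZ^2}\sum_t\mathcal N(u_t),
\]
where the inequality discards nonnegative cross terms. So (\ref{ON}) gives $a(u,u)\le(\gamma_0+o(1))B_{ID}(u)$.

Given a large $M$, take the largest admissible $n$ with $Fn\le\eta M$, so that $n\asymp M$. Repeat each layer $\lfloor M/(Fn)\rfloor$ or $\lceil M/(Fn)\rceil$ times to obtain exactly $M$ layers. This multiplies the ratio $a(u,u)/B_{ID}(u)$ by at most $1+2\eta$, so the resulting model is silent by (\ref{eta}). Since $n_J^2=n^{2^{2-J}}$, it is $M^{-6/5+\epsilon}$-modular for large $M$. Proposition 1(b) gives the upper bound, and Theorem 2 gives the matching lower bound.
\end{proof}

\subsection{Proof of Theorem 4}

We use the following theorem of \citet{den69}. If $t$ and $q$ are powers of two with $2\le t<q$, then the projective plane over $\mathbb F_q$ contains a set $\mathcal K$ of $(t-1)q+t$ points that meets every line in either $0$ or $t$ points.

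\begin{proof}
Let $\kappa$ be a large power of two, and set
\[
q=128\kappa^{11},\quad t=\frac q{\kappa^2},\quad\rho=\kappa^5,\qquad w_1=\frac1{32\rho^2},\quad w_2=\frac{1-w_1}{\rho+1},\quad w_0=\rho w_2 .
\]
Then $w_0+w_1+w_2=1$. Also $w_2\ge1/(2\rho)$, so $w_1\le w_2^2/8$.

\medskip\noindent\emph{Step 1: a graph with a small second eigenvalue.}
Let $\Sigma\subset\mathbb F_q^3$ be the set of nonzero vectors that represent points of $\mathcal K$. Thus $|\Sigma|=(q-1)|\mathcal K|\asymp\kappa^{31}$. A nontrivial additive character of $\mathbb F_q^3$ is a nontrivial character of $\mathbb F_q$ composed with a nonzero linear form. Its sum over the nonzero vectors of a projective point is $q-1$ if the form vanishes there, and $-1$ otherwise. Its mean over $\Sigma$ is therefore at most
\[
\frac{qt-|\mathcal K|}{|\Sigma|}=\frac{q-t}{(q-1)|\mathcal K|}\le\frac2{tq}=\frac{w_1^2}8 .
\]
Hence, for independent uniform $x\in\mathbb F_q^3$ and $\sigma\in\Sigma$ and any real function $f$,
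\begin{equation}\label{cayley}
\E f(x)f(x+\sigma)\le(\E f)^2+\frac{w_1^2}8\Var f .
\end{equation}

\medskip\noindent\emph{Step 2: preliminary layers.}
Put $Z=\mathbb F_q^3\times\mathbb Z_{\rho^3}\times\mathbb Z_{\rho+1}$ and $R=|\Sigma|\rho^4$. A block is a tuple
\[
(x,y,z,v)\in\mathbb F_q^3\times\mathbb Z_{\rho^3}\times Z\times\mathbb Z_R .
\]
There are $M_0=|\Sigma|q^3\rho^4\asymp\kappa^{84}$ preliminary layers, indexed by
\[
(\sigma,g,c,j)\in\Sigma\times\mathbb F_q^3\times\mathbb Z_{\rho^3}\times\{1,\ldots,\rho\}.
\]
Fix a bijection $\iota$ from the triples $(\sigma,c,j)$ to $\mathbb Z_R$. Each preliminary layer is a mixture of three pieces, with weights $w_0$, $w_1$ and $w_2$. A piece is the symmetrized law of a pair of blocks $(x,y,z,v)$, $(x',y',z',v')$ drawn as follows. All coordinates that are not specified are independent and uniform.
\begin{itemize}
\item Piece 0: $x'=x+\sigma$ and $z'=(g,c,j)-z$.
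\item Piece 1: $x=g$, $y'=y$ and $v'=\iota(\sigma,c,j)-v$.
\item Piece 2: $y=c$, $x'=x+\sigma$ and $z'=(g,j+\rho k,0)-z$, with $k$ uniform on $\mathbb Z_{\rho^3}$.
\end{itemize}

Label the blocks by $(x,z)$ in piece 0 and by $(y,v)$ in piece 1. In piece 2, label them by $x$ together with the class of $z$ modulo $\{0\}\times\rho\mathbb Z_{\rho^3}\times\{0\}$. In each piece, the label of the first block is uniform, and the label of the second is its image under a fixed involution. The orbits of the involution define parts that no edge of the piece leaves. The numbers of labels are at least $q^6\rho^4$, $|\Sigma|\rho^7$ and $q^6\rho^2$. With the weights included, the squared volumes of the parts therefore sum to at most
\begin{equation}\label{cost2}
\frac{2w_0^2}{q^6\rho^4},\qquad\frac{2w_1^2}{|\Sigma|\rho^7},\qquad\frac{2w_2^2}{q^6\rho^2}
\end{equation}
respectively. Each of these is $O(\kappa^{-86})$.

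Let $u$ be a function on blocks with mean $\bar u$, and let $f_1(x)$ and $f_2(y)$ be its conditional means given $x$ and given $y$. Choose a preliminary layer uniformly at random. Conditional on using piece 0 or piece 2, the first block, $\sigma$ and $z+z'$ are independent and uniform; for $z+z'$ this follows from $w_0=\rho w_2$. So the two blocks are linked only by $x'=x+\sigma$. In piece 1 they are uniform and linked only by $y'=y$. By (\ref{cayley}) and $w_1\le w_2^2/8$,
\begin{equation}\label{obs2}
a(u,u)=(1-w_1)\,\E f_1(x)f_1(x+\sigma)+w_1\E f_2^2\le\bar u^2+\frac{w_1^2}8\Var f_1+\frac{w_2^2}8\Var f_2 .
\end{equation}
In every piece the second block is uniform. Hence layer $m=(\sigma,g,c,j)$ has
\[
\mu_m(u)=\bar u+\frac{w_1}2\,(f_1(g)-\bar u)+\frac{w_2}2\,(f_2(c)-\bar u).
\]
Since $g$ and $c$ are independent, (\ref{obs2}) says that
\begin{equation}\label{half}
a(u,u)\le\bar u^2+\frac1{2M_0}\sum_m(\mu_m(u)-\bar u)^2 .
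\end{equation}

\medskip\noindent\emph{Step 3: separating the pieces.}
It remains to give the pieces of a layer disjoint supports and to reach exactly $M$ layers. Given a large $M$, take the largest $\kappa$ with $1200M_0\le M$, so that $M\asymp\kappa^{84}$. Write $M$ as a sum of terms $r^2$ with $r\in\{16,17\}$. Cut $[0,1]$ into \emph{short} intervals of the corresponding lengths $r^2/M$. Separately, cut it into $M_0$ equal \emph{long} intervals, one for each preliminary layer. To each short interval attach the mixture of preliminary layers given by its overlaps with the long intervals. This mixture has at most six pieces.

Give the blocks two more coordinates, one in $\mathbb Z_{16}$ and one in $\mathbb Z_{17}$. A short interval of length $r^2/M$ produces $r^2$ layers, indexed by $(b,b')\in\mathbb Z_r^2$. Choose shifts $s_1,\ldots,s_6\in\mathbb Z_r$, depending only on $b'-b$, such that the sets $\{b+s_i,b'+s_i\}$ are disjoint. They can be chosen greedily, because each shift excludes at most three values and $r>15$. In layer $(b,b')$, the two ends of the $i$th piece receive the $\mathbb Z_r$ coordinates $b+s_i$ and $b'+s_i$ before symmetrization. The other new coordinate is independent and uniform at both ends. The pieces of each layer now have disjoint supports, so (\ref{cost2}) shows that the model is $O(\kappa^{-86})$-modular.

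As $(b,b')$ ranges over $\mathbb Z_r^2$, so does $(b+s_i,b'+s_i)$. Thus the average of the $r^2$ layers is the attached mixture with independent uniform new coordinates. Let $u$ be a function on the enlarged set of blocks, and let $\tilde u$ be its average over the new coordinates. Then $a(u,u)$ in the new model equals $a(\tilde u,\tilde u)$ in the preliminary model. The volumes of $u$ in the new layers have mean $\bar u$, so $B_{ID}(u)-\bar u^2$ is their variance.

Short intervals contained in a given long interval cover at least half of it, because $2\cdot17^2/M\le1/(2M_0)$. Jensen's inequality within each of these short intervals gives
\[
B_{ID}(u)-\bar u^2\ge\frac1{2M_0}\sum_m(\mu_m(\tilde u)-\bar u)^2,
\]
where the sum is over the preliminary layers. By (\ref{half}), the new model is silent at $\gamma=1$. Since $\kappa^{-86}\asymp M^{-43/42}$, Proposition 1(b) proves the theorem for large $M$. Increasing $C$ covers the remaining values.
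\end{proof}

\end{document}
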